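\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Small-Loss Groupwise Regret with a Near-Optimal\\ Number of Oracle Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online prediction with a regret guarantee on each of $N$ intersecting groups, given only a black-box no-regret learner for the hypothesis class. If that learner has regret $\sqrt{dn}$ on $n$ examples, the reduction of Acharya et al.\ has regret about $\sqrt{DT_g}$ on a group of size $T_g$, where $D\approx d+\log N$, and it updates the learner $T_g$ times for that group. For classification, we replace $T_g$ in both bounds by the loss $L_g^*$ of the best hypothesis for the group: the regret is $O(\sqrt{DL_g^*}+D)$ and the number of updates is $O(L_g^*+D)$. The base learner needs no small-loss guarantee of its own. Allowing an extra regret of $\gamma L_g^*$ brings the number of updates down to $O(D\log T/\gamma^2)$ per group over the whole run. We prove that this tradeoff is optimal up to logarithmic factors, even for i.i.d.\ data. The same construction shows that separate ERM oracles for groups and hypotheses do not suffice for efficient multi-group learning, which answers a question of Okoroafor. We also give a tradeoff for every bounded loss, match the earlier regret bound for linear regression with $\tilde O(d\sqrt{T_g})$ updates per group, and obtain small-loss bounds without enumerating the groups when a joint oracle is available.
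\end{abstract}

\section{Introduction}

Suppose that a clinic screens patients one at a time. It wants its predictions to compete with the best available model for smokers, with the best model for the elderly, and so on through a long list of overlapping groups. This is the groupwise regret problem of Blum and Lykouris \cite{BL}. Acharya, Arunachaleswaran, Kannan, Roth and Ziani \cite{AAKRZ} showed that any ordinary no-regret learner is enough to solve it. They run one copy of the learner per group and combine the copies with a sleeping-experts algorithm. If the learner has regret $\alpha(n)$ on $n$ examples and there are $N$ groups, their main theorem bounds the regret on a group with $T_g$ members by
\begin{equation}\label{eq:old}
\alpha(T_g)+O\big(\sqrt{T_g\log N}\big).
\end{equation}
Here the size of a group enters twice. It sets the regret, even if some model is almost always right on the group. It also sets the work, since each patient triggers an update for each of the patient's groups. Over $T$ patients this can mean $NT$ updates.

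We show that both costs can be charged to a subset of the rounds, which we call \emph{core rounds} and identify online. On all other rounds the algorithm has zero loss and makes no update.

\begin{theorem}[Informal]
Any online classifier with regret $\sqrt{dn}$ can be turned, for any $\gamma\in[0,1]$, into an algorithm that makes at most $(1+\gamma)L_g^*+O(\sqrt{DL_g^*}+D)$ mistakes on every group $g$. Here $L_g^*$ is the number of mistakes of the best hypothesis on $g$, and $D=d+\log N+\log\log T$. The algorithm makes $O(\min\{L_g^*+D,\ D\log T/\gamma^2\})$ updates for group $g$. In the worst case, no black-box reduction improves on this number by more than logarithmic factors.
\end{theorem}

Table~\ref{tab} lists the resulting bounds. For example, if every group has a perfect hypothesis, the regret falls from $\sqrt{DT_g}$ to $O(D)$. At the same time the total number of oracle calls, predictions included, falls from $NT$ to $O(T\log T+ND)$.

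\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Problem & Result & Regret on $g$ & Updates for $g$ & Further queries per round\\
\midrule
Any bounded loss & \cite{AAKRZ} & $\sqrt{DT_g}$ & $T_g$ & $0$\\
Any bounded loss & Cor.~\ref{cor:gen} & $\gamma T_g+\sqrt{DT_g}$ & $\min\{T_g,D/\gamma^2\}$ & $1$\\
Classification & Cor.~\ref{cor:class} & $\gamma L_g^*+\sqrt{DL_g^*}+D$ & $\min\{L_g^*+D,D/\gamma^2\}$ & $\min\{1/\gamma,\sqrt{1+L^*_{\max}/D}\}$\\
\midrule
Linear regression & \cite{AAKRZ} & $d+\sqrt{T_g\log N}$ & $T_g$ & $0$\\
Linear regression & Cor.~\ref{cor:reg} & $D+\sqrt{T_g}$ & $\min\{T_g,D\sqrt{T_g}\}$ & $2$\\
\bottomrule
\end{tabular}
\caption{Bounds up to constants and $\log T$ factors. Each update comes with one query, and $L^*_{\max}=\max_gL_g^*$. In the last two rows $d$ is the dimension and the regressors have bounded norm.}\label{tab}
\end{table}

Two further results concern families of groups that are too large to list. With a joint oracle over groups and hypotheses, we convert any $\sqrt{T_g}$-type classification guarantee into a $\sqrt{L_g^*}$-type guarantee without enumerating the groups (Theorem~\ref{thm:implicit}). With only separate oracles, exponentially many calls can be necessary even for constant accuracy (Theorem~\ref{thm:lower}).

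\subsection{Related Work}

The closest work is \cite{AAKRZ}, whose oracle model we keep. Later algorithms avoid enumerating the groups by assuming a stronger oracle, which optimizes over group--hypothesis pairs. With such an oracle, Deng, Hsu and Liu \cite{DHL} obtain $\sqrt T$-type regret for smoothed contexts and $\sqrt{T_g}$-type regret in the transductive setting. We strengthen the latter bound. Okoroafor \cite{Oko} obtains $\sqrt T$-type regret for i.i.d.\ contexts, and the optimal batch sample complexity. That paper shows that implementing the pair oracle from separate oracles is NP-hard, and leaves open whether a learner with separate oracles can nevertheless reach the optimal rate. Theorem~\ref{thm:lower} gives an unconditional negative answer when the hypotheses are accessed only through their oracle. Approaches through online multicalibration \cite{GJRR,FP} likewise need a learner for a product class. The lower bound of Hazan and Koren \cite{HK} concerns obtaining an online learner from an offline oracle, whereas in ours the online learner is given.

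For a single group, $\sqrt{dL^*}+d$ is the optimal regret for a class of Littlestone dimension $d$ \cite{FHMM}. Groupwise small-loss bounds follow from adaptive sleeping-experts algorithms \cite{GSE,LS} if one enumerates the hypotheses, or if the base learner already has such a bound. The recent batch fast rates of Sun et al.\ \cite{SCGS} take the first route. We assume only a worst-case bound, and we also reduce the number of updates.

Several of our ingredients come from earlier work. The weight update is Prod with several learning rates \cite{CMS,GSE}. Clipping a weighted vote \cite{CFHHSW} and skipping updates after a correct prediction \cite{Lit} are classical. Discarding unlikely actions is used in \cite{LST} to carry small-loss bounds over to partial feedback. Core rounds are an online, groupwise analogue of hard-core sets \cite{Imp,Hol}. Inspecting a random subset of the experts comes from prediction with limited advice \cite{SBC}, and playing the midpoint of two sampled experts is due to Saad and Blanchard \cite{SB}.

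\section{Model}

There is a set $G$ of $N$ groups, a class $H$ of maps from contexts to an action set $\A$, and a loss $\ell(a,y)\in[0,1]$. For a distribution $p$ on $\A$ we write $\ell(p,y)=\E_{a\sim p}\ell(a,y)$. The horizon is $T\ge2$, and $J=\lfloor\log_2T\rfloor+1$. In round $t$:
\begin{enumerate}
\item The adversary chooses a context $x_t$, a set $G_t\subseteq G$ of active groups and an outcome $y_t$. It shows $x_t$ and $G_t$.
\item The algorithm plays a random action $a_t$ and then sees $y_t$.
\end{enumerate}
Rounds with $G_t=\emptyset$ play no role and are ignored. Let $T_g$ be the number of rounds in which $g$ is active, and put
\[
\hat L_g=\sum_{t:\,g\in G_t}\ell(a_t,y_t),\qquad L_g(h)=\sum_{t:\,g\in G_t}\ell(h(x_t),y_t),\qquad L_g^*=\min_{h\in H}L_g(h).
\]
The regret on $g$ is $\hat L_g-L_g^*$. Unless we say otherwise, the sequence is arbitrary but fixed in advance.

\medskip\noindent{\bf Base Learners.} A \emph{learner} assigns a distribution $p(S,x)$ on $\A$ to each history $S$ of examples and each context $x$. It has \emph{regret $\alpha$} if, for every sequence $(x_i,y_i)_{i\le n}$ with prefixes $S_i$ and every $h\in H$,
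\[
\sum_{i=1}^n\big(\ell(p(S_{i-1},x_i),y_i)-\ell(h(x_i),y_i)\big)\le\alpha(n).
\]
We take $\alpha$ to be nonnegative, nondecreasing and concave on $[0,\infty)$. There are two kinds of oracle call. An \emph{update} appends an example to the history of a copy of the learner. A \emph{query} returns a fresh draw from $p(S,x)$. Deterministic learners, Hedge, and follow-the-perturbed-leader with fresh noise have this interface directly. Any other algorithm with an expected regret bound on fixed sequences has it too, at the cost of replaying $S$ with fresh coins for each query.

\medskip\noindent{\bf Sharp Losses.} For $\kappa\ge1$, call $\ell$ \emph{$\kappa$-sharp} if for every finitely supported $p$ and every $\tau\in(0,1/\kappa)$ there is a distribution $\Sh(p,\tau)$ on $\A$ with
\begin{equation}\label{eq:sharp}
(1-\kappa\tau)\,\ell(\Sh(p,\tau),y)\le(\ell(p,y)-\tau)_+\qquad\text{for all }y.
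\end{equation}
Thus sharpening removes losses below $\tau$ and inflates the others slightly. In Section~\ref{sec:app} we show that the zero-one loss is $2$-sharp for any number of labels. We write $\kappa=\infty$ when nothing is assumed about $\ell$.

Small-loss bounds do require some assumption. Take the loss $\one[a\ne y]/\sqrt T$ and the class of all binary functions on $T$ contexts. Running Hedge separately at each context has regret $O(\sqrt n)$, by Cauchy--Schwarz. Yet on distinct contexts with random labels, $L^*=0$ and every algorithm has expected loss $\sqrt T/2$.

\section{Subsequence Regret Minimization via Core Rounds}

Algorithm 1 polls a small committee of base learners and plays their sharpened vote. A round is a core round if the committee's loss exceeds the sharpening threshold. A high threshold makes core rounds rare but inflates the loss, and a low threshold does the opposite. Intersecting groups may need different thresholds in the same round. Each group therefore holds two weights, one for a low threshold and one for a high threshold, and the algorithm uses the weighted average. In the analysis, the first weight controls the group's regret and the second controls its number of core rounds.

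The parameters are a number $\Lambda$ and a budget $m$. For each stage $j\ge0$ define
\[
m_j=\min\{2^j,m\},\qquad\rho_j=\frac{m_j}{2^j},\qquad\eta_j=\min\Big\{\frac12,\sqrt{\frac{\Lambda}{m_j}}\Big\},\qquad\tau_{j,0}=\frac{\eta_j}{\kappa},\qquad\tau_{j,1}=\frac1{2\kappa}.
\]

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
{\bf Algorithm 1.} Each group $g$ has a copy of the learner, a counter $M_g=0$, and weights $W_{g,j,i}=1$ for $0\le j<J$ and $i\in\{0,1\}$. Its current stage is $j(g)=\lfloor\log_2(M_g+1)\rfloor$. In round $t$:
\begin{enumerate}
\item {\bf Polling step.} Let $\mu_t(g,i)\propto\rho_{j(g)}\eta_{j(g)}W_{g,j(g),i}$ on $G_t\times\{0,1\}$, and let $\bar\tau_t=\sum_{g,i}\mu_t(g,i)\tau_{j(g),i}$. Draw $k_t=\lceil18\ln T/\bar\tau_t\rceil$ pairs independently from $\mu_t$. For each, query the group's learner at $x_t$. Let $\hat p_t$ be the empirical distribution of the answers.
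\item {\bf Prediction step.} Play $a_t\sim\Sh(\hat p_t,\bar\tau_t)$ and observe $y_t$. The round is a \emph{core round} if $\ell(\hat p_t,y_t)>\bar\tau_t$.
\item {\bf Audit step.} On a core round only, do the following for each $g\in G_t$, with $j=j(g)$.
\begin{enumerate}
\item With probability $\rho_j$, \emph{audit} $g$. That is, query its learner at $x_t$ for a fresh action $z$; for $i=0,1$ multiply $W_{g,j,i}$ by $1+\eta_jr_{t,g,i}$, where
\[
r_{t,g,i}=(1-\kappa\tau_{j,i})\,\ell(a_t,y_t)+\tau_{j,i}/2-\ell(z,y_t);
\]
and then update the learner with $(x_t,y_t)$.
\item Increment $M_g$. If this starts a stage $j'$ with $\rho_{j'}<1$, give $g$ a new copy of the learner.
\end{enumerate}
\end{enumerate}
If $\kappa=\infty$, read both $\tau_{j,i}$ and $\kappa\tau_{j,i}$ as $0$, take $k_t=1$, play the single answer, and treat every round as a core round.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
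Let the loss be $\kappa$-sharp with $\kappa\in[1,\infty]$, and let the learner have regret $\alpha$. Let $\delta\in(0,1)$ and $\Lambda\ge\ln(9NJ/\delta)$, and let $m\ge4\Lambda$ be a power of two. Define
\[
\beta(n)=\alpha(n)+28\sqrt{\Lambda n},\qquad B(M)=\begin{cases}\beta(M)&\text{if }M<2m,\\4M\beta(m)/m&\text{if }M\ge2m.\end{cases}
\]
Fix a comparator $h_g\in H$ for each group. Against any adaptive adversary, with probability at least $1-\delta$, the following hold for every $g$, where $M_g$ is the final value of its counter.
\begin{enumerate}
\item[(i)] $\hat L_g-L_g(h_g)\le B(M_g)$.
\item[(ii)] $M_g\le T_g$, and if $\kappa<\infty$ then $M_g\le4\kappa\big(L_g(h_g)+B(M_g)\big)$.
\item[(iii)] Group $g$ is audited at most $\min\{M_g,2mJ\}$ times.
\end{enumerate}
If $m\ge T$, these hold for all choices of comparators simultaneously. Each audit costs one query and one update. The only other oracle calls are $k_t$ queries in round $t$. Here $k_t=1$ if $\kappa=\infty$, and otherwise
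\[
k_t=O\Big(\kappa\log T\cdot\big(1+\sqrt{\min\{m,\textstyle\max_gM_g\}/\Lambda}\,\big)\Big).
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. When $\alpha(n)=\sqrt{dn}$, we set $\Lambda=D:=d+\ln(9NJ/\delta)$. For $\gamma\in(0,1]$ we let $m$ be the least power of two above $D(3712/\gamma)^2$, and for $\gamma=0$ we take $m\ge\max\{T,4D\}$. Then $\beta(n)\le29\sqrt{Dn}$, so for all $M\le T$,
\begin{equation}\label{eq:B}
B(M)\le29\sqrt{DM}+\gamma M/32.
\end{equation}
Together with $M_g\le T_g$, this gives the following.

\begin{corollary}\label{cor:gen}
For any loss in $[0,1]$, any learner with regret $\sqrt{dn}$ and any $\gamma\in[0,1]$, with probability $1-\delta$ every group $g$ has regret at most $\gamma T_g+29\sqrt{DT_g}$ and is audited $O(\min\{T_g,D\log T/\gamma^2\})$ times. One further query is made per round.
\end{corollary}

\paragraph{Comparison with the reduction of \cite{AAKRZ}.} For $m\ge T$, part (i) reads $\alpha(M_g)+O(\sqrt{M_g\Lambda})$. This is \eqref{eq:old}, in high-probability form, with $T_g$ replaced by $M_g\le T_g$. (Our $\Lambda$ displays an additive $\log\log T$, which also occurs in the AdaNormalHedge bound \cite{LS} behind \eqref{eq:old}.) The number of updates falls from $T_g$ to $M_g$ as well, and part (ii) bounds $M_g$ in terms of the comparator's loss. When few groups are active, the committee can outnumber them. If the learner reports its distribution, as deterministic learners do, one query per active group suffices to simulate the round, so we never make more calls than \cite{AAKRZ}. Maintaining the weights takes $O(|G_t|)$ arithmetic operations per round, which is the cost of reading $G_t$.

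\section{Applications of the Reduction}\label{sec:app}

\subsection{Online Classification}

The loss $\one[a\ne y]$ is $2$-sharp. To see this, let $f(y)=\min\{1,(p(y)-\tau)_+/(1-2\tau)\}$. If at most one label has $p(y)>\tau$, then $\sum_yf(y)\le1$. Otherwise $\sum_y(p(y)-\tau)_+\le1-2\tau$, and again $\sum_yf(y)\le1$. So some distribution $q$ has $q\ge f$. It satisfies $(1-2\tau)(1-q(y))\le(1-p(y)-\tau)_+$, which is \eqref{eq:sharp}.

\begin{corollary}\label{cor:class}
Consider classification with any label set, a learner with regret $\sqrt{dn}$, and $\gamma\in[0,1]$. With probability $1-\delta$, every group satisfies
\[
\hat L_g\le(1+\gamma)L_g^*+O\Big(\sqrt{DL_g^*}+D\Big)
\]
and is audited $O(\min\{L_g^*+D,\ D\log T/\gamma^2\})$ times. Each round uses $O(\log T\cdot\min\{1/\gamma,\sqrt{1+L^*_{\max}/D}\})$ further queries. For $\gamma=0$ this also holds against adaptive adversaries.
\end{corollary}

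\begin{proof}
Take $h_g$ optimal for $g$. By Theorem~\ref{thm:main}(ii) and \eqref{eq:B}, $M_g\le8L_g^*+232\sqrt{DM_g}+M_g/4$. Since $232\sqrt{DM_g}\le M_g/2+O(D)$, we get $M_g\le32L_g^*+O(D)$. Substitute this into (i), (iii) and the bound on $k_t$.
\end{proof}

\subsection{Online Linear Optimization}

Suppose that $\A\subseteq\R^n$, and that $\ell(a,y)$ is affine in $a$ with values in $\{0\}\cup[\lambda,1]$. Examples are the normalized Hamming loss on $n$ labels ($\lambda=1/n$), and shortest paths with $0/1$ edge costs and at most $K$ edges per path ($\lambda=1/K$).

Such a loss is $\kappa$-sharp with $\kappa=(n+1)/\lambda$. By Carath\'eodory's theorem we may assume that $p$ is supported on $n+1$ actions. The numbers $(p(a)-\tau/\lambda)_+/(1-\kappa\tau)$ then sum to at least $1$, so they dominate a distribution $q$. If $\ell(q,y)>0$, some action has $p(a)>\tau/\lambda$ and $\ell(a,y)\ge\lambda$. Hence $\sum_a(p(a)-\tau/\lambda)_+\ell(a,y)\le\ell(p,y)-\tau$, which gives \eqref{eq:sharp}. Solving Theorem~\ref{thm:main}(ii) for $M_g$, with $\gamma=0$ in \eqref{eq:B}, yields the following.

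\begin{corollary}
For such a loss and a learner with regret $\sqrt{dk}$ on $k$ examples, with probability $1-\delta$ every group has regret $O(\sqrt{\kappa DL_g^*}+\kappa D)$ and is audited $O(\kappa L_g^*+\kappa^2D)$ times.
\end{corollary}

\subsection{Online Linear Regression}

For the squared loss $\ell(a,y)=(a-y)^2$ with $a,y\in[0,1]$, curvature takes the place of sharpness and a committee of two is enough. Without subsampling, an overhead of $O(\log N)$ is standard for specialists \cite{FSSW}. The next result, proved in Appendix~\ref{app:sq}, gives the dependence on the audit rate.

\begin{theorem}\label{thm:sq}
For the squared loss, a learner with regret $\alpha$, and any rates $\rho_g\in(0,1]$, there is an algorithm whose expected regret on each $g$ is at most $(\alpha(\rho_gT_g)+12\ln N)/\rho_g$. It audits $g$ an expected $\rho_gT_g$ times and makes two further queries per round.
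\end{theorem}

Let the contexts lie in $[0,1]^d$, and let $H$ be the linear functions of Euclidean norm at most $r$. The forecaster of Azoury and Warmuth \cite{AW}, clipped to $[0,1]$, has regret $\alpha(n)=r^2+d\ln(1+n)$; see \cite[Section 11.8]{CL}.

\begin{corollary}\label{cor:reg}
Let $Q=\lceil\alpha(T)+12\ln(NJ)\rceil$. There is an algorithm for linear regression whose expected regret on each $g$ is at most $r^2+d\ln(1+T_g)+12\ln(NJ)+4\sqrt{T_g}$, and which makes at most $2T+10Q\sum_g\sqrt{T_g}$ oracle calls in expectation.
\end{corollary}

\begin{proof}
Cut the rounds of each group into at most $J$ consecutive blocks. Block $j\ge0$ has $4^jQ^2$ rounds, except that the last block may be shorter. Apply Theorem~\ref{thm:sq} with the blocks as groups and rate $2^{-j}$ for block $j$. Block $0$ has regret at most $\alpha(T_g)+12\ln(NJ)$ and at most $Q\sqrt{T_g}$ audits. Block $j\ge1$ has regret at most $2^jQ$ and at most $2^jQ^2$ expected audits, and it is nonempty only if $2^jQ\le2\sqrt{T_g}$. Sum the geometric series.
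\end{proof}

\subsection{Classification without Enumerating the Groups}

Now let $G$ be any family of subsets of the context space, possibly infinite. Call a learner \emph{$d$-groupwise} for $(G,H)$ if, on every sequence of at most $T$ examples and for every $g\in G$, its regret on the $n_g$ examples in $g$ is at most $\sqrt{dn_g}$.

\begin{theorem}\label{thm:implicit}
Consider the zero-one loss and let $d\ge1$. Suppose we have a $d$-groupwise learner for $(G,H)$, and another for $G$ with the two constant binary hypotheses. Let $\Delta=1+\lceil\log_2J\rceil$, which is of order $\log\log T$. There is an algorithm that makes $\mathrm{poly}(T)$ calls to these learners, has no other access to $G$ or $H$, and satisfies
\[
\E\hat L_g\le L_g^*+O\Big(\Delta\sqrt{dL_g^*}+\Delta^2d\Big)\qquad\text{for every }g\in G.
\]
\end{theorem}

The proof is in Appendix~\ref{app:implicit}. For binary classification over a known set of $s$ contexts, Deng, Hsu and Liu \cite{DHL} obtain expected regret $\tilde O(s^{1/4}\sqrt{T_g\log(|G||H|)})$ on each group with polynomially many calls to a joint oracle. Shorter sequences can be padded with a context that lies in no group. Their algorithm, run for $H$ and for the constants, therefore supplies both learners. Theorem~\ref{thm:implicit} improves their bound to
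\[
\tilde O\Big(s^{1/4}\sqrt{L_g^*\log(|G||H|)}+\sqrt s\,\log(|G||H|)\Big)
\]
and keeps oracle efficiency in both classes. The theorem does not apply to learners whose guarantees need i.i.d.\ or smoothed contexts, because it feeds them adaptively chosen subsequences.

\section{Lower Bounds}

A \emph{reduction} knows $G$ and has unlimited computation, but learns about $H$ only from its oracle. It may feed a learner arbitrary labeled examples, duplicate copies of the learner, and read their entire prediction rules for free. A \emph{weighted ERM oracle} takes real weights $w_x$ on the contexts and returns a maximizer of $\sum_xw_xh(x)$ over $H$.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following holds for binary classification. Let $\epsilon\in(0,1/2]$, $T\ge\max\{2,d/\epsilon^2\}$ and $d\ge C\ln(NT)$. There is a list of $N$ groups with these two properties.
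\begin{enumerate}
\item[(a)] For every reduction that makes at most $cNd/(\epsilon^2\ln T)$ updates, there are a class with $|H|\le e^d$, a learner for it with regret $\sqrt{dk}$ on $k$ examples, and a distribution, such that on $T$ i.i.d.\ examples some group has expected regret at least $\epsilon T/16$.
\item[(b)] For every batch learner that uses $T$ i.i.d.\ examples and at most $cNd/(\epsilon T)$ weighted ERM calls, there are a class with $|H|\le e^d$, an ERM oracle for it, a distribution, a group $g$ and an $h\in H$, such that the output $f$ has $\E\big[\one[x\in g]\,(\ell(f(x),y)-\ell(h(x),y))\big]\ge\epsilon/16$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With $\epsilon=\Theta(\gamma)$, part (a) shows that the $O(Nd\log T/\gamma^2)$ updates in Corollaries~\ref{cor:gen} and~\ref{cor:class} are optimal up to a factor $O(\log^2T)$. With $\epsilon=\Theta(\sqrt{d/T})$, it shows that regret $O(\sqrt{dT})$ needs $\Omega(NT/\log T)$ updates. Using this instance for $L$ rounds, followed by rounds at an extra context where every hypothesis is right, shows that regret $O(\sqrt{dL})$ needs $\Omega(NL/\log L)$ updates on instances with all $L_g^*\le L$. This matches Corollary~\ref{cor:class} at $\gamma=0$ once $L$ exceeds a large multiple of $d$. These bounds count updates; we do not show that the committee size $k_t$ is optimal.

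In part (b), take $\epsilon=1/2$, $N=\lfloor e^{d/(2C)}\rfloor$ and $T=\lfloor\sqrt N\rfloor$ for large $d$. Both classes have VC dimension $O(d)$. Yet excess risk $1/100$ on all groups, with probability $99/100$, requires $e^{\Omega(d)}$ samples or $e^{\Omega(d)}$ calls. An ERM oracle for $G$ does not help, since $G$ is already known. This answers the question of \cite{Oko}.

\appendix
\section{Organization}
Appendices~\ref{app:main}, \ref{app:sq}, \ref{app:implicit} and~\ref{app:lower} prove Theorems~\ref{thm:main}, \ref{thm:sq}, \ref{thm:implicit} and~\ref{thm:lower}, respectively. They can be read independently.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Freedman's inequality \cite{Fre} in the following form. If martingale differences are at most $K$ and their conditional variances always sum to at most $V$, then their sum exceeds $\sqrt{2V\Lambda}+\frac23K\Lambda$ with probability at most $e^{-\Lambda}$.

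We begin with a single round. The committee determines both the prediction and whether the round is a core round, and the lemma controls the resulting bias.

\begin{lemma}\label{lem:committee}
Let $\kappa<\infty$, $\tau\in(0,1/\kappa)$ and $k\ge18\ln T/\tau$. Fix a distribution $p$ and an outcome $y$. Let $\hat p$ be the empirical distribution of $k$ independent draws from $p$, let $a\sim\Sh(\hat p,\tau)$, and let $c=\one[\ell(\hat p,y)>\tau]$. Then $\ell(a,y)=0$ almost surely when $c=0$, and
\[
\E\big[c\,\big((1-\kappa\tau)\ell(a,y)+\tau/2-\ell(p,y)\big)\big]\le1/T.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:sharp}. Write $u=\ell(p,y)$ and $\hat u=\ell(\hat p,y)$. Then $\hat u$ is an average of $k$ independent variables in $[0,1]$, each with mean $u$ and variance at most $u$. By \eqref{eq:sharp}, the expectation is at most $\E[c(\hat u-u-\tau/2)]$.

If $u\le2\tau$, Bernstein's inequality bounds this by $\Pr[\hat u-u>\tau/2]\le e^{-3k\tau/52}\le1/T$. If $u>2\tau$, we use $\E[\hat u-u]=0$ and the Chernoff bound:
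\[
\E[c(\hat u-u)]=\E[(1-c)(u-\hat u)]\le\Pr[\hat u\le u/2]\le e^{-ku/8}\le1/T.\qedhere
\]
\end{proof}

\paragraph{The weights stay small.} We have $|r_{t,g,i}|\le1$ and $\eta_j\le1/2$, so all weights are positive. Let $\Phi_t$ be the sum of all $2NJ$ weights after round $t$. Condition on the past and on $(x_t,G_t,y_t)$. Let $p_t^g$ be the distribution of $g$'s learner at $x_t$. The committee's answers are independent draws from $p_t=\sum_{g,i}\mu_t(g,i)p_t^g$. Let $Z_t\le\Phi_{t-1}$ be the normalizer of $\mu_t$, and let $c_t$ indicate a core round. The audit coins and audit queries are fresh, and $r_{t,g,i}$ is affine in $\tau_{j,i}$. Therefore
\[
\E[\Phi_t-\Phi_{t-1}]=Z_t\,\E\big[c_t\big((1-\kappa\bar\tau_t)\ell(a_t,y_t)+\bar\tau_t/2-\ell(p_t,y_t)\big)\big]\le\Phi_{t-1}/T
\]
by Lemma~\ref{lem:committee}. If $\kappa=\infty$, the middle expression is $0$ because $a_t\sim p_t$. Removing the conditioning gives $\E\Phi_T\le2eNJ$. So $\Phi_T\le e^\Lambda$ except with probability $2eNJe^{-\Lambda}$.

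\paragraph{One stage of one group.} Fix $g,j,i$ and write $h=h_g$. Let $C$ be the set of core rounds in which $g$ is active and in stage $j$, so that $|C|\le2^j$. Let $A\subseteq C$ be the rounds in which $g$ is audited, and let $z_t$ be the action drawn in the audit. For $t\in C$ put
\begin{align*}
\bar r_t&=(1-\kappa\tau_{j,i})\ell(a_t,y_t)+\tau_{j,i}/2-\ell(h(x_t),y_t),\\
X_t&=\rho_j\bar r_t-\one[t\in A]\big(\bar r_t+\ell(p_t^g,y_t)-\ell(z_t,y_t)\big),
\end{align*}
and put $X_t=0$ for $t\notin C$. Let $R_j=\sum_{t\in A}(\ell(p_t^g,y_t)-\ell(h(x_t),y_t))$. These definitions give the identity
\begin{equation}\label{eq:id}
\rho_j\sum_{t\in C}\bar r_t=\sum_tX_t+\sum_{t\in A}r_{t,g,i}+R_j.
\end{equation}
We claim that, with probability at least $1-\delta$, for all $g,j,i$,
\begin{equation}\label{eq:three}
|A|\le2m_j,\qquad\sum_tX_t\le4\sqrt{\Lambda m_j},\qquad\sum_{t\in A}r_{t,g,i}\le3\sqrt{\Lambda m_j}.
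\end{equation}

Suppose first that $m_j<4\Lambda$. Since $m\ge4\Lambda$, we have $\rho_j=1$ and $A=C$. Then $X_t=\ell(z_t,y_t)-\ell(p_t^g,y_t)\le1$ on $C$, and $|C|\le m_j\le2\sqrt{\Lambda m_j}$. So \eqref{eq:three} always holds.

Suppose next that $m_j\ge4\Lambda$. Condition on everything before the audit step of round $t$. This determines whether $t\in C$, and it determines $\bar r_t\in[-1,1]$. On $C$, the variable $X_t$ has conditional mean $0$, is at most $3$, and has conditional variance at most $4\rho_j$. By Freedman's inequality, except with probability $e^{-\Lambda}$,
\[
\sum_tX_t\le\sqrt{8m_j\Lambda}+2\Lambda\le4\sqrt{\Lambda m_j}.
\]
In the same way, $|A|\le m_j+\sqrt{2m_j\Lambda}+\frac23\Lambda\le2m_j$ except with probability $e^{-\Lambda}$. Finally, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. So when $\Phi_T\le e^\Lambda$, the final weight satisfies
\[
\eta_j\sum_{t\in A}r_{t,g,i}-\eta_j^2|A|\le\ln W_{g,j,i}\le\Lambda.
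\]
As $\eta_j=\sqrt{\Lambda/m_j}$, this gives the third bound. The total failure probability is at most $(2e+2+1)NJe^{-\Lambda}\le\delta$, which proves the claim. If $m\ge T$, then every $\rho_j$ equals $1$ and $X_t$ does not depend on $h$, so the same event serves for all comparators.

\paragraph{The two thresholds.} Assume \eqref{eq:three}. For $i=0$ we have $\bar r_t\ge\ell(a_t,y_t)-\ell(h(x_t),y_t)-\eta_j$, and $\rho_j\eta_j|C|\le\sqrt{\Lambda m_j}$. For $i=1$ and $\kappa<\infty$ we have $\bar r_t\ge\frac1{4\kappa}-\ell(h(x_t),y_t)$. By \eqref{eq:id}, each of the sums
\begin{equation}\label{eq:two}
\sum_{t\in C}\big(\ell(a_t,y_t)-\ell(h(x_t),y_t)\big),\qquad\sum_{t\in C}\Big(\frac1{4\kappa}-\ell(h(x_t),y_t)\Big)
\end{equation}
is at most $B_j:=(R_j+8\sqrt{\Lambda m_j})/\rho_j$.

\paragraph{Summing over stages.} Stage $j$ contains a core round only if $2^j\le M_g$, so we sum over these stages. The stages with $2^j\le m$ share one copy of the learner, and its history is exactly their sequence of core rounds. If $M_g<2m$, there are no other stages, and
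\[
\sum_jB_j\le\alpha(M_g)+8\sqrt\Lambda\sum_{2^j\le M_g}2^{j/2}\le\beta(M_g).
\]
If $M_g\ge2m$, these stages contribute at most $\alpha(2m)+28\sqrt{\Lambda m}\le2\beta(m)$, by concavity. Each later stage has its own copy of the learner, which sees at most $2m$ examples, so $B_j\le2\beta(m)\,2^j/m$. Since $\sum_{2m\le2^j\le M_g}2^j/m\le2M_g/m-2$, we again get $\sum_jB_j\le B(M_g)$.

Outside the core rounds, the algorithm has zero loss by Lemma~\ref{lem:committee}, and $h$ has nonnegative loss. Hence the first sum in \eqref{eq:two} gives (i). The second gives $M_g/(4\kappa)-L_g(h)\le B(M_g)$, and $M_g\le T_g$ holds by definition, which proves (ii). Part (iii) follows from $A\subseteq C$ and $|A|\le2m$. The bound on $k_t$ follows from $\bar\tau_t\ge\min_g\eta_{j(g)}/\kappa$ and $m_{j(g)}\le\min\{m,M_g+1\}$.\qed

\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

Each group has a copy of the learner and a weight $W_g$, initially $1$. In round $t$, draw two groups independently from $\mu_t(g)\propto\rho_gW_g$ on $G_t$, query their learners, and play the midpoint $a_t$ of the answers. Then audit each $g\in G_t$ with probability $\rho_g$. An audit queries a fresh action $z$, multiplies $W_g$ by $\exp((\ell(a_t,y_t)-\ell(z,y_t))/12)$, and updates the learner.

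Condition on the past. Let $p_t^g$ be the distribution of $g$'s learner at $x_t$, and let $V$ be the variance of $p_t=\sum_g\mu_t(g)p_t^g$. Draw $z\sim p_t$ independently of $a_t$, and set $Y=\ell(a_t,y_t)-\ell(z,y_t)$. The variables $a_t$ and $z$ have equal means and variances $V/2$ and $V$. So $\E Y=-V/2$ and $\E Y^2\le4\E(a_t-z)^2=6V$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E[e^{Y/12}-1]\le-V/24+6V/144=0.
\]
The expected change of $\sum_gW_g$ is a positive multiple of this quantity. So the final weights satisfy $\E W_g\le N$, and Jensen's inequality gives $\E\ln W_g\le\ln N$. Let $A$ be the set of rounds in which $g$ is audited. Then, for any fixed $h\in H$,
\[
\E\sum_{t\in A}\big(\ell(a_t,y_t)-\ell(p_t^g,y_t)\big)\le12\ln N,\qquad
\E\sum_{t\in A}\big(\ell(p_t^g,y_t)-\ell(h(x_t),y_t)\big)\le\E\alpha(|A|)\le\alpha(\rho_gT_g).
\]
The audit coin of round $t$ is independent of $a_t$, so the two left sides add up to $\rho_g\E[\hat L_g-L_g(h)]$. Dividing by $\rho_g$ finishes the proof. The argument does not need the values of $h$ to lie in $[0,1]$.\qed

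\section{Proof of Theorem~\ref{thm:implicit}}\label{app:implicit}

We build the algorithm from two components. Neither refers to a particular group. For the analysis, fix $g$, write $L=L_g^*$, and let $\bar L(P)$ be the expected number of mistakes of a predictor $P$ on $g$. In each round, a component estimates its learner's distribution from $T^2$ queries. The expected error in any fixed probability is then at most $1/T$, and these errors add up to at most $1$ over the run.

\paragraph{Sharpening at a fixed threshold.} For $\tau\in(0,1/4]$, the predictor $P_\tau$ runs a copy of the $(G,H)$ learner, with distribution $p_t$ and estimate $\hat p_t$. It plays from $\Sh(\hat p_t,\tau)$ and updates exactly when $\ell(\hat p_t,y_t)>\tau$. Let $C$ be the set of update rounds in $g$. By \eqref{eq:sharp} and the learner's guarantee,
\[
(1-2\tau)\bar L(P_\tau)\le\E\sum_{t\in C}(\ell(p_t,y_t)-\tau)+1\le L+\E\big[\sqrt{d|C|}-\tau|C|\big]+1\le L+\frac d{4\tau}+1.
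\]
Therefore
\begin{equation}\label{eq:fixed}
\bar L(P_\tau)\le(1+4\tau)L+d/\tau.
\end{equation}

\paragraph{Combining two predictors.} Given predictors $P^0,P^1$ and thresholds $\tau_0,\tau_1\in[0,1/4]$, their combination $Q$ runs a copy of the learner for the constants $\{0,1\}$. Let $\pi_t$ be the probability that this copy gives to $1$, let $\hat\pi_t$ be its estimate, and let $f_t=(\hat\pi_t-\tau_0)/(1-\tau_0-\tau_1)$. Let $q_t$ be $f_t$ clipped to $[0,1]$. Then $Q$ follows $P^1$ with probability $q_t$ and follows $P^0$ otherwise.

Call a round \emph{decisive} if exactly one of the two predictors is right, and let $e_t$ be the index of that predictor. The learner is updated with $(x_t,e_t)$ on decisive rounds with $q_t\ne e_t$. We claim that, for $e\in\{0,1\}$,
\begin{align}
\bar L(Q)&\le(1+4\tau_e)\bar L(P^e)+d/\tau_e&&\text{if }\tau_e>0,\label{eq:asym}\\
\bar L(Q)&\le\bar L(P^e)+\sqrt{d\,(\bar L(P^0)+\bar L(P^1))}+1&&\text{if }\tau_0=\tau_1=0.\label{eq:sym}
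\end{align}
Since $1-f_t=(1-\hat\pi_t-\tau_1)/(1-\tau_0-\tau_1)$, the two cases are symmetric, and we take $e=0$.

Averaged over the choice of whom to follow, the loss of $Q$ minus that of $P^0$ is $q_t(1-2e_t)$ on a decisive round and $0$ on other rounds. On a decisive round without an update this is at most $0$. On an update round it is at most $f_t(1-2e_t)$. Indeed, if $e_t=0$ then $q_t>0$, so $q_t\le f_t$; and if $e_t=1$ then $q_t<1$, so $q_t\ge f_t$.

Let $C$ be the set of update rounds in $g$, and let $M_1$ of them have $e_t=1$. The sum $\sum_{t\in C}\pi_t(1-2e_t)$ is the learner's regret on $g$ to the constant $0$, so it is at most $\sqrt{d|C|}$. Hence
\[
(1-\tau_0-\tau_1)\big(\bar L(Q)-\bar L(P^0)\big)\le\E\big[\sqrt{d|C|}-\tau_0|C|+2\tau_0M_1\big]+1.
\]
We have $\E M_1\le\bar L(P^0)$. So for $\tau_0>0$ the right side is at most $d/(4\tau_0)+2\tau_0\bar L(P^0)+1$, which gives \eqref{eq:asym}. We also have $\E|C|\le\bar L(P^0)+\bar L(P^1)$, which gives \eqref{eq:sym} by Jensen's inequality.

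\paragraph{Tuning for all groups at once.} For each $\tau\in\{2^{-2},\dots,2^{-J-1}\}$, let $P'_\tau$ combine $P_\tau$ and $P_{1/4}$ with thresholds $\tau$ and $1/4$, respectively. By \eqref{eq:fixed} and \eqref{eq:asym}, we have both
\[
\bar L(P'_\tau)\le L+O(\tau L+d/\tau)\qquad\text{and}\qquad\bar L(P'_\tau)=O(L+d).
\]
Now combine these $J$ predictors along a balanced binary tree of depth at most $\Delta$, with zero thresholds at every internal node. Output the root's prediction.

Let $V_k$ be the largest value of $\bar L$ among nodes of height at most $k$. By \eqref{eq:sym}, $V_{k+1}\le V_k+\sqrt{2dV_k}+1\le(\sqrt{V_k}+\sqrt d)^2$. Since $V_0=O(L+d)$, we get $\sqrt{V_\Delta}=O(\sqrt L+\Delta\sqrt d)$. Applying \eqref{eq:sym} along the path from the leaf $P'_\tau$ to the root gives
\[
\bar L(\text{root})\le L+O(\tau L+d/\tau)+\Delta\big(\sqrt{2dV_\Delta}+1\big).
\]
Because $L\le T$, the grid contains a $\tau$ within a factor $2$ of $\min\{1/4,\sqrt{d/L}\}$. This choice proves the theorem.\qed

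\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide one good hypothesis among decoys. It is correlated with the labels on one unknown group and anticorrelated with them elsewhere. The oracle has to reveal it only on inputs that are aligned with that group, and a small amount of input cannot be aligned with many groups.

Let $b=\lfloor d/10^4\rfloor$, and let the contexts be $\{1,\dots,n\}$ with $n=\lceil32T/\epsilon\rceil$. Labels are $\pm1$, hypotheses are vectors in $\{\pm1\}^n$, and $\odot$ denotes the coordinatewise product. Let $U\le NT$ be the permitted number of updates in (a), or of calls in (b). For $C$ large and $c$ small, we have $b\ge100$, $144b\le n\le T^2\le e^b$ and $32N^2T\le e^b$, and also
\begin{equation}\label{eq:U}
U\ln(8n)\le\frac{Nb}{128\epsilon^2}\ \text{ in (a)},\qquad U\le\frac{Nb}{128n\epsilon^2}\ \text{ in (b)}.
\end{equation}

\paragraph{The decoys.} For $w\in\R^n$, let $A$ be the set of its $144b$ largest coordinates in absolute value, with ties broken by index. Let $v=v(w)$ be $w$ with these coordinates set to zero. This split into head and tail follows \cite{MS}. Define
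\[
\phi(w)=\sum_{x\in A}|w_x|+3\sqrt b\,\|v\|_2-36b\,\|v\|_\infty.
\]

\begin{lemma}\label{lem:decoy}
(1) There is a set $H_0\subseteq\{\pm1\}^n$ with $|H_0|+1\le e^{303b}$ such that $\max_{h\in H_0}\ip wh\ge\phi(w)$ for all $w$.

(2) Fix $w$. Let $h\in\{\pm1\}^n$ have independent coordinates and mean $\nu\in[-\frac12,\frac12]^n$, where $\ip v\nu\le\sqrt b\|v\|_2$. Then $\Pr[\ip wh>\phi(w)]\le2e^{-b}$.
\end{lemma}

\begin{proof}
For (1), we first show that a uniform $u\in\{\pm1\}^n$ has $\ip wu\ge\phi(w)$ with probability at least $e^{-300b}$. With probability $2^{-144b}$, it agrees with the signs of $w$ on $A$, where $0$ counts as positive. It then suffices to have the independent event $\ip vu\ge3\sqrt b\|v\|_2-36b\|v\|_\infty$. If the right side is at most $0$, this event has probability at least $1/2$.

Otherwise $\|v\|_\infty^2<\|v\|_2^2/(144b)$. We can then split the coordinates greedily into $72b$ blocks, on each of which $v$ has squared norm at least $\|v\|_2^2/(144b)$. A Rademacher sum $Y$ has $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality and symmetry, $Y\ge\frac12\sqrt{\E Y^2}$ with probability at least $3/32$. If this happens in every block, then $\ip vu\ge3\sqrt b\|v\|_2$. In both cases the overall probability is at least $2^{-144b}(3/32)^{72b}\ge e^{-300b}$.

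Now take a random net, as in \cite{HW}. Halfspaces cut at most $2^{n^2}$ different subsets out of the cube. A sample of $\lceil n^2e^{300b}\rceil$ uniform points misses a given subset of measure at least $e^{-300b}$ with probability at most $e^{-n^2}$. So some sample $H_0$ meets every halfspace of that measure.

For (2), Hoeffding's inequality gives $\ip vh\le(1+\sqrt2)\sqrt b\|v\|_2$ except with probability $e^{-b}$. Each coordinate of $h$ in $A$ disagrees with the sign of $w$ with probability at least $1/4$. So at least $18b$ of them disagree, except with probability $e^{-4.5b}$. Each disagreement lowers the inner product by at least $2\|v\|_\infty$. Together these give $\ip wh\le\phi(w)$.
\end{proof}

\paragraph{The groups.} A group $g$ is given by a vector $s_g\in\{\pm1\}^n$, with $g=\{x:s_g(x)=1\}$. Say that $w$ \emph{exposes} $g$ if $\epsilon\ip{v(w)}{s_g}>\sqrt b\|v(w)\|_2$. For a history $S$, let $w_S(x)$ be the sum of the labels that $S$ gives to $x$. A hypothesis $h$ then makes $(|S|-\ip{w_S}h)/2$ mistakes on $S$. The histories created by at most $U$ updates form a rooted tree with at most $U$ edges, each labeled by an example.

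\begin{lemma}\label{lem:groups}
There are $N$ groups of average size at least $n/2$ with the following properties. For every tree with at most $U$ edges, where $U$ is as in (a), the vectors $w_S$ of its histories together expose at most $N/16$ groups. Every single $w\in\R^n$ exposes at most $8n\epsilon^2/b$ groups.
\end{lemma}

\begin{proof}
Draw the $s_g$ independently and uniformly. By symmetry, the average size is at least $n/2$ with probability at least $1/2$.

It suffices to consider trees with exactly $U$ edges, and there are at most $4^U(2n)^U=(8n)^U$ of them. A fixed tree exposes each group independently, with probability at most $Ue^{-b/(2\epsilon^2)}$ by Hoeffding's inequality. Since $NU\le e^b\le e^{b/(4\epsilon^2)}$, the probability that it exposes at least $N/16$ groups is at most
\[
\big(NUe^{-b/(2\epsilon^2)}\big)^{\lceil N/16\rceil}\le e^{-Nb/(64\epsilon^2)}.
\]
By \eqref{eq:U}, the union bound over trees is at most $e^{-Nb/(128\epsilon^2)}<1/4$.

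Let $a=\lceil8n\epsilon^2/b\rceil$. If one vector exposes $a$ groups, then by Cauchy--Schwarz the sum $\sigma$ of their sign vectors has $\|\sigma\|_2^2>a^2b/\epsilon^2$. For a fixed set of $a$ groups, the coordinates of $\sigma$ are independent sums of $a$ random signs, so $\E e^{\|\sigma\|_2^2/(4a)}\le2^{n/2}$. By Markov's inequality and $\ln N\le b/(8\epsilon^2)$, the probability that such a set exists is at most $N^a2^{n/2}e^{-ab/(4\epsilon^2)}\le2^{n/2}e^{-n}<1/4$. So all three properties hold together with positive probability.
\end{proof}

\paragraph{The random instance.} Draw independently a uniform group $g^*$, a uniform $h^*\in\{\pm1\}^n$, and a vector $\xi$ of independent signs with mean $\epsilon$. Let $y=h^*\odot s_{g^*}\odot\xi$ and $H=H_0\cup\{h^*\}$. An example is $(x,y(x))$ for a uniform context $x$. Call $w$ \emph{revealing} if $\ip w{h^*}>\max_{h\in H_0}\ip wh$.

In (b), the oracle returns $h^*$ if $w$ is revealing, and otherwise returns the first maximizer in $H_0$. This is an exact ERM oracle.

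In (a), the learner runs Hedge over $H_0$ until the first prefix $S$ of its history for which $w_S$ is revealing. It then starts a new run of Hedge over $H$. With a time-varying learning rate, Hedge over $K$ experts has regret at most $2\sqrt{k\ln K}$ after any number $k\ge1$ of rounds \cite[Theorem 2.3]{CL}. At the switch, $h^*$ leads the best member of $H_0$ by at most one mistake. So the learner's regret on $k\ge1$ examples is at most $4\sqrt{303bk}+1\le\sqrt{dk}$.

\paragraph{The hypothesis stays hidden.} Define the \emph{null run} by giving the reduction the same examples and random coins, with an oracle that treats every vector as non-revealing. The real run and the null run coincide unless the null run creates a revealing vector.

Condition on $y$, the contexts and the coins. This fixes the null run and its at most $U$ nonzero vectors $w$. Since $y$ is independent of $(g^*,\xi)$, the group $g^*$ is still uniform. Given also $g^*$, the vector $h^*$ has independent coordinates with mean $\nu=\epsilon\,y\odot s_{g^*}$.

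The vectors $w\odot y$ together expose at most $N/16$ groups. In (a), they come from the tree obtained by multiplying each label at $x$ by $y(x)$, so Lemma~\ref{lem:groups} applies. In (b), this follows from Lemma~\ref{lem:groups} and \eqref{eq:U}. Suppose that $g^*$ is not exposed. Since $v(w\odot y)=v(w)\odot y$, each $w$ satisfies $\ip{v(w)}\nu\le\sqrt b\|v(w)\|_2$. By Lemma~\ref{lem:decoy}, it is revealing with probability at most $2e^{-b}$. So the two runs differ with probability at most $1/16+2Ue^{-b}\le1/8$.

\paragraph{The regret.} Consider any round in (a), or the test example in (b). Let $x$ be its context, and let $a$ and $a^0$ be the predictions of the real and null runs. Let $F$ be the event that $x\in g^*$ and that $x$ did not occur in an earlier example. A repeat has probability at most $T/n\le\epsilon/32$, so $\Pr[F]\ge\frac12-\frac1{32}$.

On $F$, the sign $h^*(x)$ is uniform and independent of $a^0$. Therefore $\Pr[F,\ a\ne h^*(x)]\ge\frac12\Pr[F]-\frac18$. Also on $F$, the loss of $a$ minus that of $h^*$ equals $\xi(x)\one[a\ne h^*(x)]$, and $\xi(x)$ is independent of $(a,h^*(x))$. On a repeat, this difference is at least $-1$. So the expected excess loss on $g^*$ for this example is at least
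\[
\epsilon\Big(\frac{15}{64}-\frac18\Big)-\frac\epsilon{32}\ge\frac\epsilon{16}.
\]
In (a), we sum this over the $T$ rounds. In both parts, some fixed value of $(g^*,h^*,\xi)$ attains at least the average, and it gives the required instance.\qed

\end{document}
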